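# Floating Conclusions in a Single Extension: A Tight Bound for Conflict-Dependent Attacks under Grounded Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Vesic (2013) studied the attack relations whose extensions correspond to the maximal consistent subsets of a propositional knowledge base. He showed that they must be conflict-dependent, and that the correspondence is impossible under grounded or ideal semantics. We ask whether a single extension can still deliver the *sceptical consequences*, i.e. the formulae entailed by every maximal consistent subset. We keep the usual arguments and semantics, and vary only the attack relation, which is fixed independently of the knowledge base. We give a sub-relation of *direct defeat* whose grounded extension concludes only sceptical consequences, and such that every sceptical consequence of n formulae follows from the conclusions of at most n grounded arguments. Our main result is that this is optimal. For every n ≥ 91, there is a base of n formulae on which *every* conflict-dependent relation needs n grounded arguments, provided its grounded conclusions are always sceptical consequences. Conflict-dependence cannot be dropped from this bound. We construct a syntax-sensitive relation, which is not conflict-dependent, whose grounded and ideal conclusions are exactly the sceptical consequences, up to logical equivalence.

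## 1. Introduction

A classical way to reason from an inconsistent knowledge base is to accept what follows from all of its maximal consistent subsets (Rescher & Manor, 1970). Logic-based instantiations of Dung's (1995) theory can reproduce this inference. Cayrol (1995) proved that the stable extensions under *direct undercut* correspond to the maximal consistent subsets. Vesic (2013) studied the whole class of attack relations having such a correspondence, and found members of it for stable, semi-stable and preferred semantics.

In those systems, the sceptical consequences are obtained by comparing the conclusions of all the extensions. Consider {p∧q, ¬p∧q}. Both extensions conclude q, but they use different arguments, so no argument for q is in the grounded extension. Such a formula is called a *floating conclusion* (Makinson & Schlechta, 1991). Losing floating conclusions is commonly seen as the price of using a single extension. The known results fit this view. No single-extension semantics corresponds to the maxi-consistent operator (Vesic, 2013, Prop. 9). Moreover, under standard conditions on attacks, the grounded and ideal extensions contain only the arguments built from formulae involved in no minimal conflict (Gorogiannis & Hunter, 2011).

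Is this loss caused by the semantics, or by the attack relations that have been used with it? If another relation does better, how much better can it do? To make these questions precise, we call a relation *sound* if the arguments it accepts conclude only sceptical consequences. Its *width* on a base is the number of accepted arguments whose conclusions must be put together, in the worst case, to obtain a sceptical consequence. Every member of Vesic's class has infinite width on the base above. We prove the following.

- There is a sound conflict-dependent relation of width at most n on all bases of n formulae (Proposition 3).
- No sound conflict-dependent relation has width at most 1 on all bases, under any of the six semantics considered by Vesic (Proposition 4).
- Under grounded semantics, for every n ≥ 91, a single base of n formulae forces width at least n on all sound conflict-dependent relations (Proposition 6). The optimal worst-case width is thus exactly n.
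- Without conflict-dependence, the grounded extension can contain an argument for every sceptical consequence, up to logical equivalence, and for nothing else (Proposition 7 and Corollary 3).

So conflict-dependence, which is necessary for corresponding to the maxi-consistent operator, must be given up if one extension is to contain that operator's sceptical consequences. Our two relations also give instantiations of a kind asked for by Vesic (2013, Section 7, case II(b)): they return a useful result while separating arguments that have the same support.

Section 2 recalls the framework and Section 3 defines soundness and width. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 drops conflict-dependence. Section 7 discusses related work and what is left open.

## 2. Basics of Logic-Based Argumentation

Let 𝓛 be a classical propositional language with infinitely many atoms and with ¬, ∧, ∨, ⊤, ⊥ among its primitive connectives. A *knowledge base* is a finite set Σ ⊆ 𝓛. We write MC(Σ) for the set of its maximal consistent subsets, and Cn for classical closure. For finite Φ, the formula ⋀Φ is the conjunction of the members of Φ in a fixed order, with ⋀{φ} = φ and ⋀∅ = ⊤. The empty disjunction is ⊥.

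**Definition 1** (Argument). *An argument is a pair a = (Φ, α), where Φ is a finite consistent set of formulae, Φ ⊢ α, and no proper subset of Φ entails α. We write Supp(a) = Φ and Conc(a) = α.*

Arg(S) is the set of arguments whose support is included in S, and Conc(𝓔) is the set of conclusions of the arguments in 𝓔. As in the work of Vesic (2013), an *attack relation* is any 𝓡 ⊆ Arg(𝓛) × Arg(𝓛), and the system associated with Σ is its restriction to Arg(Σ). In particular, whether a attacks b does not depend on Σ.

**Definition 2** (Conflict-dependent; Amgoud & Besnard, 2009). *𝓡 is conflict-dependent if Supp(a) ∪ Supp(b) is inconsistent whenever a𝓡b.*

Two examples are *defeat*, where a attacks b if Conc(a) ⊢ ¬⋀Supp(b), and its sub-relation *direct defeat*, where a attacks b if Conc(a) ⊢ ¬φ for some φ ∈ Supp(b).

**Definition 3** (Semantics). *A set of arguments is conflict-free if there is no attack between its members. It defends a if it attacks all the attackers of a. It is admissible if it is conflict-free and defends its members. An admissible set is:*

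- *complete (c) if it contains every argument it defends;*
- *preferred (p) if it is a maximal admissible set;*
- *stable (s) if it attacks every argument outside it;*
- *semi-stable (ss) if it is complete and its union with the set of arguments it attacks is maximal among complete sets;*
- *grounded (g) if it is the least complete set;*
- *ideal (i) if it is the greatest admissible set included in all preferred sets.*

We use three standard facts, which also hold in infinite systems (Dung, 1995; Caminada, 2006; Dung, Mancarella, & Toni, 2007).

- **(F1)** Stable extensions are semi-stable, semi-stable ones are preferred, and preferred ones are complete. If a stable extension exists, the stable and semi-stable extensions coincide.
- **(F2)** The grounded extension is included in the ideal extension.
- **(F3)** If a set K contains every argument it defends, then it includes the grounded extension. K need not be conflict-free, since the grounded extension is the least fixed point of the monotone defence function.

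A set Ψ *refutes* φ if Ψ ⊢ ¬φ, and *decides* φ if it entails or refutes φ. Every S ∈ MC(Σ) entails its members and refutes the other formulae of Σ. Conversely, a consistent Ψ ⊆ Σ that decides all formulae of Σ is equivalent to exactly one member of MC(Σ), namely {φ ∈ Σ | Ψ ⊢ φ}. A *basis* of a consistent set S is a minimal subset Ψ equivalent to S. In that case (Ψ, ⋀Ψ) is an argument.

## 3. Defining Soundness and Width

The set of *sceptical consequences* of Σ and the set of its *free* formulae are

$$\mathrm{Sc}(\Sigma)=\bigcap_{S\in \mathrm{MC}(\Sigma)}\mathrm{Cn}(S),\qquad \mathrm{Free}(\Sigma)=\bigcap_{S\in \mathrm{MC}(\Sigma)}S .$$

An argument is *accepted* under semantics x if it belongs to every x-extension of (Arg(Σ), 𝓡). We denote the set of accepted arguments by Acc_x(Σ, 𝓡). For x ∈ {g, i}, this is the unique extension.

**Definition 4** (Sound, width). *𝓡 is sound under x if Conc(Acc_x(Σ, 𝓡)) ⊆ Sc(Σ) for every knowledge base Σ. The width of 𝓡 on Σ under x is the least k such that every formula of Sc(Σ) is entailed by the conclusions of at most k arguments of Acc_x(Σ, 𝓡). If there is no such k, the width is infinite.*

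For a sound relation, finite width means that the accepted conclusions axiomatise Sc(Σ). Width at most 1 means that every sceptical consequence is justified by a single accepted argument.

Recall that 𝓡 satisfies (MC ↔ Ext_x) if, for every Σ, the map Arg is a bijection from MC(Σ) to the x-extensions (Vesic, 2013). Such relations accept no argument that uses a non-free formula.

**Proposition 1.** *Let 𝓡 satisfy (MC ↔ Ext_x) for some x ∈ {s, ss, p}. Then Acc_y(Σ, 𝓡) ⊆ Arg(Free(Σ)) for every Σ and every y ∈ {x, g, i}. Under these semantics, 𝓡 has infinite width on {p∧q, ¬p∧q}.*

*Proof.* For S ∈ MC(Σ), the set Arg(S) is an x-extension, hence a preferred one, so it includes Acc_y(Σ, 𝓡). The intersection of these sets is Arg(Free(Σ)). In the given base no formula is free, so only tautologies are concluded, whereas q is a sceptical consequence. □

To recover more, we weaken each formula of the base. For φ ∈ Σ, let

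$$\varphi^\circ=\varphi\vee\bigvee\Big\{\bigwedge\Psi \;\Big|\; \Psi\subseteq\Sigma,\ \Psi\vdash\neg\varphi\Big\}.$$

It says that φ holds unless true formulae of Σ refute it. If φ is inconsistent, then Ψ = ∅ makes φ° a tautology. Hence, whenever φ° is not a tautology, the pair

$$d_\varphi=(\{\varphi\},\varphi^\circ)$$

is an argument. The next observation just restates maximal consistency.

**Proposition 2.** *A valuation satisfies some member of MC(Σ) if and only if it satisfies φ° for every φ ∈ Σ. Consequently, Sc(Σ) = Cn({φ° | φ ∈ Σ}).*

*Proof.* Each S ∈ MC(Σ) contains or refutes φ, and in both cases S ⊢ φ°. Conversely, let v satisfy every φ°, and let S be the set of formulae of Σ true in v. If φ ∈ Σ \ S, then v satisfies some Ψ ⊆ Σ that refutes φ. Since Ψ ⊆ S, the set S refutes φ. Thus S ∈ MC(Σ). □

## 4. A Conflict-Dependent Relation of Linear Width

An objection to a premise is beside the point if the objection itself entails the disputed conclusion. Our first relation discards such objections. Call an argument a *full* if Conc(a) ≡ ⋀Supp(a).

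**Definition 5** (Relevant defeat). *a 𝓡_rd b if and only if a is full, Supp(a) refutes some formula of Supp(b), and Supp(a) ⊬ Conc(b).*

This relation is included in direct defeat, so it is conflict-dependent. We use two observations about it.

- **(O1)** If b is full, the last condition of Definition 5 follows from the second, because Supp(a) is consistent.
- **(O2)** Let a be full, with support equivalent to S ∈ MC(Σ). Then a attacks b ∈ Arg(Σ) if and only if S ⊬ Conc(b). Indeed, if S ⊬ Conc(b), then Supp(b) has a formula outside S, and S refutes it.

**Proposition 3.** *Let Σ be a knowledge base. For S ∈ MC(Σ), let 𝓔_S be the set of arguments of Arg(Σ) not 𝓡_rd-attacked by Arg(S).*

1. *The stable, semi-stable and preferred extensions of (Arg(Σ), 𝓡_rd) are exactly the sets 𝓔_S, and Conc(𝓔_S) = Cn(S).*
2. *Under each semantics of Definition 3, the accepted arguments are the unattacked ones.*
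3. *Under each of these semantics, 𝓡_rd is sound and has width at most |Σ| on Σ.*

*Proof.* (1) Conflict-dependence gives Arg(S) ⊆ 𝓔_S. By (O2), applied to a basis of S, every conclusion of 𝓔_S follows from S. Hence Conc(𝓔_S) = Cn(S). In particular, the full members of 𝓔_S belong to Arg(S). Only full arguments attack, so 𝓔_S is conflict-free. Every argument outside it is attacked by Arg(S), so it is stable.

By (F1), it remains to show that each admissible set 𝓔 is included in some 𝓔_S. Let P be the union of the supports of the full members of 𝓔. We prove that P is consistent by adapting the reasoning of Vesic (2013, Prop. 16).

Suppose that it is not. Take Q ∈ MC(P), a basis Ψ of Q, and φ ∈ P \ Q. By (O1), c = (Ψ, ⋀Ψ) attacks a full member of 𝓔 having φ in its support. So some e ∈ 𝓔 attacks c. Then e is full, and Supp(e) refutes some ψ ∈ Ψ ⊆ P. By (O1), e attacks a full member of 𝓔 having ψ in its support. This contradicts conflict-freeness.

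Now choose S ∈ MC(Σ) with P ⊆ S. By conflict-dependence, 𝓔 attacks no member of Arg(S). As 𝓔 is admissible, no member of Arg(S) attacks 𝓔. Thus 𝓔 ⊆ 𝓔_S.

(2) Every argument belongs to some Arg(S), so the intersection of the sets 𝓔_S is the set of unattacked arguments. These belong to the grounded extension. By (F1) and (F2), each Acc_x lies between the grounded extension and that intersection.

(3) Soundness follows from (1) and the proof of (2). If the support of an argument of Arg(Σ) refutes φ, then it entails φ°. So each d_φ is unattacked. By Proposition 2, the conclusions of these at most |Σ| arguments entail all of Sc(Σ). □

**Example 1.** In {p∧q, ¬p∧q}, the argument ({p∧q}, q) is unattacked, so the floating conclusion q is grounded. The argument ({p∧q}, p) has the same support and is not accepted.

**Example 2.** Let Σ = {p, ¬p, p∧q, ¬p∧q}. The arguments ({p∧q}, ¬p∨q) and ({¬p∧q}, p∨q) are unattacked, and together their conclusions entail q. However, ({p∧q}, q) is attacked by ({¬p}, ¬p) and is not accepted.

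## 5. Limits of Conflict-Dependent Relations

Relevant defeat accepts only unattacked arguments. One might hope that a relation making real use of defence has much smaller width. We now show that, in the worst case and under grounded semantics, it does not. The relations in this section need not be computable, or invariant under logical equivalence or renaming of atoms.

### 5.1 One Argument Is Not Enough

We begin with Example 2, where two arguments turn out to be unavoidable.

**Proposition 4.** *Let x be a semantics of Definition 3, and let 𝓡 be conflict-dependent and sound under x. Then the width of 𝓡 under x on Σ = {p, ¬p, p∧q, ¬p∧q} is at least 2.*

*Proof.* Every support in Arg(Σ) has at most one formula. Let Y be the set of arguments with support {p} or {p∧q}, let Z be the set of those with support {¬p} or {¬p∧q}, and let N be the set of those with empty support. By conflict-dependence, every attack goes from Y to Z or from Z to Y.

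We first show that, on every subset of Σ, the accepted arguments form the grounded extension G. Let U be the set of arguments that are neither in G nor attacked by G. There are no attacks between G and U. Each member of U has an attacker in U, since otherwise G would defend it. Hence G ∪ (U ∩ Y) and G ∪ (U ∩ Z) are stable. Their intersection is G, so (F1) and (F2) give the claim.

Let G and G′ be the grounded extensions for Σ and for Σ′ = {p, ¬p, p∧q}. Note that Y ⊆ Arg(Σ′). Put K = (G′ ∩ Y) ∪ Z ∪ N. Suppose that K defends a ∈ Y in the system of Σ. Every attacker of a in Arg(Σ′) lies in Z, and so is attacked by K ∩ Y ⊆ G′. Thus a ∈ G′. Therefore K contains every argument it defends, and (F3) gives G ∩ Y ⊆ G′.

Since {¬p} ∈ MC(Σ′), soundness implies that every conclusion of G ∩ Y follows from ¬p. Symmetrically, every conclusion of G ∩ Z follows from p. The conclusions of N are tautologies. So no single conclusion of G entails q, although q ∈ Sc(Σ). □

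### 5.2 A Family of Knowledge Bases

The preceding proof transfers an accepted argument to a smaller base, where its conclusion is not a sceptical consequence. To force width n, we need a base with many small sub-bases that allow such a transfer. We build its minimal conflicts by the difference method of design theory.

Fix n ≥ 91 and let m = ⌊(n − 3)/2⌋. Then m ≥ 44 and n ∈ {2m + 3, 2m + 4}. We work in ℤ_n. A *block* is a translate of one of the sets

$$B_1=\{0,\,1,\,3,\,7,\,m-1\},\qquad B_2=\{0,\,m-21,\,m-12,\,m-7,\,m+1\}.$$

A subset of ℤ_n is *independent* if it includes no block. It is *closed* if no block has exactly one point outside it. For j ∈ ℤ_n, let

$$T_j=\{j+2,\ j+3,\ \dots,\ j+m\}.$$

**Proposition 5.** *The following hold.*

- *(a) A set obtained by adding at most two points to a block is closed.*
- *(b) T_j ∪ {j} is independent for every j.*
- *(c) If i ∉ T_j ∪ {j}, then there is a block B with B \ T_j = {i}.*
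- *(d) There are no i, j with both i ∈ T_j and j ∈ T_i.*
- *(e) If for every i ∈ P there is j with P \ T_j = {i}, then |P| ≤ 3.*

*Proof.* (a) The positive differences between points of the two sets are:

- for B₁: 1, 2, 3, 4, 6, 7, m−8, m−4, m−2, m−1;
- for B₂: 5, 8, 9, 13, 14, 22, m−21, m−12, m−7, m+1.

Since m ≥ 44, these twenty numbers are distinct, and all are smaller than n/2. So two distinct points lie together in at most one block. Let W consist of a block B and at most two further points. Any other block meets W in at most three points, and thus has at least two points outside W. The block B has none.

(b) By translation, let j = 0, so that the set is M = {0, 2, 3, …, m}. No two points of M differ by m + 1 modulo n, which excludes the translates of B₂. Suppose that B₁ + z ⊆ M. Then we may take 0 ≤ z ≤ m. As z + m − 1 < n, we must have z + m − 1 ≤ m, so z ∈ {0, 1}. In both cases 1 ∈ B₁ + z, whereas 1 ∉ M.

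(c) Again let j = 0. There are three cases.

- If i = 1, take B₁ + 1 = {1, 2, 4, 8, m}.
- If m + 1 ≤ i ≤ 2m − 8, put z = i − m + 1, so that 2 ≤ z ≤ m − 7. Take B₁ + z = {z, z+1, z+3, z+7, i}.
- If 2m − 7 ≤ i ≤ n − 1, put z = n − i, so that 1 ≤ z ≤ 11. Take B₂ − z. It contains i, and its other points lie between m − 32 and m.

(d) Otherwise, two integers between 2 and m would add up to a multiple of n, but 2m < n.

(e) Suppose that P contains four points i₁, i₂, i₃, i₄ in this cyclic order. Some interval T_j contains i₂ and i₄ but not i₁. It therefore includes the arc between i₂ and i₄ that passes through i₃. Some T_k contains i₂ and i₄ but not i₃, and so includes the other arc. Then T_j ∪ T_k = ℤ_n, which is impossible since 2(m − 1) < n. □

We now turn this set system into formulae. Take distinct atoms p_i for i ∈ ℤ_n. Let γ be a formula that is true exactly when {i | p_i is true} is a maximal independent set or one of the sets T_j. Define

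$$\varphi_i=p_i\wedge\gamma,\qquad \Sigma[W]=\{\varphi_i\mid i\in W\},\qquad \Sigma_n=\Sigma[\mathbb Z_n].$$

The *type* of a valuation is the set of those i for which it satisfies φ_i. The types that occur are the maximal independent sets, the sets T_j, and ∅. By (b), each T_j is independent but not maximal. Consequently:

- Σ[W] is consistent if and only if W is independent;
- Sc(Σ_n) consists of the formulae true in all valuations whose type is a maximal independent set.

To axiomatise Sc(Σ_n), the accepted arguments must therefore rule out the valuations of all n types T_j.

### 5.3 The Lower Bound

We show that no grounded argument can rule out valuations of two different types T_j.

**Proposition 6.** *Let n ≥ 91, and let 𝓡 be conflict-dependent and sound under grounded semantics. Then the width of 𝓡 on Σ_n under grounded semantics is at least n.*

*Proof.* For W ⊆ ℤ_n, let G_W be the grounded extension of (Arg(Σ[W]), 𝓡). Let G be the grounded extension for Σ_n. Call an argument of Arg(Σ_n) *simple* if either

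- its support is empty, or
- its support is {φ_i} for some i, and its conclusion is true in all valuations of type T_j, for every j ≠ i.

Let K be the set of simple arguments a such that a ∈ G_W for every closed W with Supp(a) ⊆ Σ[W]. We prove that K contains every argument it defends in the system of Σ_n. Let a = (Σ[P], α) be such an argument.

*Step 1: a ∈ G_W for every closed W ⊇ P.*

Let b ∈ Arg(Σ[W]) attack a. Some c ∈ K attacks b, so Supp(c) ∪ Supp(b) is inconsistent. Since Supp(b) is consistent and c is simple, we have Supp(c) = {φ_k}, where k belongs to a block whose other points are all in W. As W is closed, k ∈ W. The definition of K now gives c ∈ G_W. Thus G_W defends a in the system of Σ[W], and so a ∈ G_W.

The set ℤ_n is closed, so in particular a ∈ G. By soundness, α ∈ Sc(Σ_n).

*Step 2: if a is not simple, then |P| ≤ 3, and there are i ≠ j and a valuation v of type T_j such that P \ T_j = {i} and v falsifies α.*

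Suppose that a is not simple, so P ≠ ∅. If P = {i}, then α is false in a valuation v of type T_j for some j ≠ i. Since φ_i ⊢ α, we have i ∉ T_j, as required.

Now let |P| ≥ 2. For each i ∈ P, minimality of the support gives a valuation that satisfies Σ[P \ {i}] and falsifies α. It therefore falsifies φ_i. Its type is not empty. Its type is not a maximal independent set either, since α ∈ Sc(Σ_n). So its type is some T_{j(i)}, and P \ T_{j(i)} = {i}. By Proposition 5(e), |P| ≤ 3. If j(i) = i and j(k) = k for distinct i, k ∈ P, then k ∈ T_i and i ∈ T_k, contrary to Proposition 5(d). Hence j(i) ≠ i for some i ∈ P.

*Step 3: a is simple.*

Otherwise, take i, j and v from Step 2. Since i ∉ T_j ∪ {j}, Proposition 5(c) gives a block B with B \ T_j = {i}. Let W = B ∪ P. We have i ∈ B ∩ P and |P| ≤ 3, so W is closed by Proposition 5(a). By Step 1 and soundness, α ∈ Sc(Σ[W]).

On the other hand, W \ {i} ⊆ T_j, so v satisfies Σ[W \ {i}]. This set is a maximal consistent subset of Σ[W], because W includes a block. Since v falsifies α, we obtain α ∉ Sc(Σ[W]), a contradiction.

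Steps 1 and 3 show that a ∈ K. By (F3), G ⊆ K, so all grounded arguments are simple.

Finally, choose a valuation v_j of type T_j for each j ∈ ℤ_n. Let β be the disjunction of the formulae ⋀S for S ∈ MC(Σ_n). Then β ∈ Sc(Σ_n), and every v_j falsifies β. The conclusion of a simple argument is false in at most one v_j. Given fewer than n grounded arguments, some v_j thus satisfies all their conclusions, so these conclusions do not entail β. □

The proof uses soundness only on Σ_n and on its subsets of at most seven formulae. Together with Proposition 3, it gives the exact optimum.

**Corollary 1.** *Let n ≥ 91. Among the conflict-dependent relations that are sound under grounded semantics, the least possible worst-case grounded width on bases of n formulae is exactly n. Relevant defeat attains it.*

The bound carries over to ideal semantics for the sub-relations of defeat. This family contains relevant defeat, as well as the seven relations that Vesic (2013) collects from the earlier literature.

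**Corollary 2.** *Let n ≥ 91, and let 𝓡 be included in defeat and sound under ideal semantics. Then its width on Σ_n under ideal semantics is at least n.*

*Proof.* Let Σ be any base. Every support is included in a member of MC(Σ), and so is consistent with every sceptical consequence. Hence the ideal extension attacks no argument. Being admissible, it consists of unattacked arguments, and by (F2) it equals the grounded extension. So Proposition 6 applies. □

## 6. A Relation That Is Not Conflict-Dependent

In Example 2, there is a natural reply to the objection ¬p: it describes the situation only partly, since it leaves the available formula ¬p∧q undecided. That reply is consistent with the objection, so conflict-dependence forbids it. We now allow it.

Such a reply must not be allowed to eliminate every argument for a true but partial statement. We therefore reserve one syntactic form for arguments offered as complete descriptions. An argument is a *scenario* if its conclusion is literally ¬¬⋀Φ, where Φ is its support. All other arguments are *ordinary*. Scenarios are full. The arguments (Φ, ⋀Φ) and d_φ are ordinary.

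**Definition 6** (Scenario attack). *a 𝓡_sa b if and only if*

- *(S1) a is a scenario and a 𝓡_rd b, or*
- *(S2) b is a scenario and Supp(b) does not decide some formula of Supp(a).*

This relation is not conflict-dependent: ({q}, q) attacks ({p}, ¬¬p).

Given Σ and S ∈ MC(Σ), a *scenario for S* is a scenario of Arg(Σ) whose support is equivalent to S. A basis of S provides one. Let 𝓓_S consist of the scenarios for S and the ordinary arguments of Arg(Σ) whose conclusions follow from S.

**Proposition 7.** *Let Σ be a knowledge base.*

1. *The stable, semi-stable and preferred extensions of (Arg(Σ), 𝓡_sa) are exactly the sets 𝓓_S, for S ∈ MC(Σ).*
2. *The grounded and ideal extensions both equal the intersection of the sets 𝓓_S.*

*Proof.* A scenario for S decides every formula of Σ, so it is never attacked through (S2). By (O2), it attacks through (S1) exactly the arguments whose conclusions do not follow from S.

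(1) These two remarks show that 𝓓_S is conflict-free. Let b ∈ Arg(Σ) \ 𝓓_S. If S ⊬ Conc(b), then a scenario for S attacks b. Otherwise, b is a scenario whose support is included in S but is not equivalent to S. Choose χ ∈ S with Supp(b) ⊬ χ. As S is consistent, Supp(b) does not decide χ. Then ({χ}, χ) belongs to 𝓓_S and attacks b through (S2). So 𝓓_S is stable.

By (F1), it remains to show that every admissible set 𝓔 is included in some 𝓓_S. Suppose first that 𝓔 contains no scenario, and take any S ∈ MC(Σ). Then 𝓔 cannot attack a scenario for S. Hence no scenario for S attacks 𝓔, and 𝓔 ⊆ 𝓓_S.

Suppose now that 𝓔 contains scenarios, and let a, b be any two of them. Since 𝓔 is conflict-free, (S2) shows that Supp(a) decides every formula of Supp(b). By (S1) and (O1), it refutes none of them. So it entails all of them. By symmetry, all the scenarios in 𝓔 have equivalent supports.

If these supports left some χ ∈ Σ undecided, then ({χ}, χ) would be an argument attacking 𝓔. Being ordinary, it could be counter-attacked only by a scenario whose support refutes χ, and 𝓔 has none. Therefore all the scenarios in 𝓔 are scenarios for one S ∈ MC(Σ). By conflict-freeness, S entails every conclusion of 𝓔. Thus 𝓔 ⊆ 𝓓_S.

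(2) By (1) and (F2), it suffices to show that every a in the intersection is grounded.

If a is a scenario, it is a scenario for every member of MC(Σ), so there is only one such member. All supports are included in it, so there are no (S1) attacks. Hence a is unattacked.

If a is ordinary, then Conc(a) ∈ Sc(Σ). Any attacker b of a is a scenario with Supp(b) ⊬ Conc(a). Take a valuation v that satisfies Supp(b) and falsifies Conc(a). By Proposition 2, v falsifies φ° for some φ ∈ Σ, so d_φ is defined. As v falsifies φ, the set Supp(b) does not entail φ. It does not refute φ either, since ⋀Supp(b) would then be a disjunct of φ° true in v. Thus d_φ attacks b through (S2).

The argument d_φ is ordinary, and has no 𝓡_rd-attacker by the proof of Proposition 3. So it is unattacked. We conclude that a is defended by unattacked arguments, and is therefore grounded. □

**Corollary 3.** *Let x be any semantics of Definition 3 and Σ any knowledge base. Every conclusion of Acc_x(Σ, 𝓡_sa) belongs to Sc(Σ), and every formula of Sc(Σ) is equivalent to such a conclusion. In particular, 𝓡_sa is sound and has width at most 1 on every base.*

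*Proof.* By Proposition 7, the accepted arguments form the intersection of the sets 𝓓_S. This gives soundness. Let α ∈ Sc(Σ). It follows from a consistent subset of Σ, so there is an argument (Φ, α) ∈ Arg(Σ). If this argument is ordinary, it is accepted. Otherwise α = ¬¬⋀Φ, and the ordinary argument (Φ, ⋀Φ) is accepted. □

In the last case Φ ⊆ Free(Σ). So the only sceptical consequences that may fail to be concluded literally are the finitely many formulae ¬¬⋀Φ with Φ ⊆ Free(Σ).

**Example 3.** In the base of Example 2, the only 𝓡_sa-attacker of ({p∧q}, q) is the scenario ({¬p}, ¬¬¬p). That scenario is attacked through (S2) by the unattacked argument ({¬p∧q}, p∨q). Thus q is a grounded conclusion. By Proposition 4, no sound conflict-dependent relation achieves this.

## 7. Discussion, Related and Future Work

With classical arguments and a fixed attack relation, grounded semantics does not by itself lose floating conclusions. The table gives the best worst-case grounded width of a sound relation on bases of n ≥ 91 formulae. The first row follows from Proposition 1, after adding fresh atoms to the base used there.

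| Attack relations allowed | Best worst-case width |
|---|---|
| satisfying (MC ↔ Ext_x) for some x ∈ {s, ss, p} | infinite |
| conflict-dependent | exactly n |
| arbitrary | 1 |

Under both new relations, the stable extensions are still in bijection with the maximal consistent subsets, and have the expected conclusions (up to equivalence in the case of 𝓡_sa). What is given up is that the bijection be Arg. An extension may contain (Φ, α) without containing (Φ, β), which is the behaviour described in case II(b) of Vesic (2013, Section 7). In particular, an argument may be accepted although its premises are not. Whether floating conclusions are always desirable is a separate question (Horty, 2002), on which we take no position.

We now turn to earlier work. The closest results are those of Vesic (2013) and of Gorogiannis and Hunter (2011), recalled in the introduction. Arieli, Borg, and Straßer (2021) classify the entailments induced by support-based attack relations, and separate the single-extension semantics from the multiple-extension ones. Our relations fall outside that setting, since they also inspect the conclusion of the attacked argument. For 𝓡_sa, the two kinds of sceptical entailment agree up to equivalence. Vesic and van der Torre (2012) construct instantiations whose extensions depart from the maximal consistent subsets. Dvořák, Rapberger, and Woltran (2023) take conclusions into account in the semantics, which we leave unchanged.

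Makinson and Schlechta (1991) presented floating conclusions as a difficulty for directly sceptical reasoning in inheritance networks, and Schlechta (1993) proved an impossibility theorem in that setting. Poole (1989) and Ginsberg (1989) gave dialectical procedures for what holds in all extensions or minimal models. They reason with sets or disjunctions of explanations, whereas each of our arguments has one minimal consistent support. The exchange of an objection and a reply in Section 6 is in the spirit of their procedures.

Some of our tools are also familiar. Describing preferred models by additional axioms, as in Proposition 2, is standard in closed-world reasoning (Gelfond, Przymusinska, & Przymusinski, 1989). The first step of Proposition 4 uses the well-known good behaviour of bipartite systems (see Dunne, 2007, for the finite case). To our knowledge, the two attack relations, the notion of width and the lower bounds are new.

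Three questions are not settled here. First, for arbitrary sound conflict-dependent relations under ideal semantics, we only know that the best worst-case width on bases of at most n formulae lies between 2 and n (for n ≥ 4). Second, we did not optimise the threshold 91, and we do not determine the grounded optimum below it. Third, 𝓡_sa distinguishes logically equivalent conclusions. We do not know whether some attack relation makes the set of grounded conclusions literally equal to Sc(Σ) for every Σ. By Proposition 4, such a relation cannot be conflict-dependent.
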